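# Sublinear Time Decomposition of Random Overcomplete Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Woodruff and Zhang (NIPS 2016) showed that certain low rank orthogonal tensors can be decomposed in less time than it takes to read them. We show that this remains possible when the rank is polynomially larger than the dimension, provided the components are random. Fix $p\ge3$ and let $\mathbf T=\sum_{\ell=1}^k a_\ell^{\otimes p}$, where the $a_\ell\in\mathbb R^n$ are independent Gaussian or $\pm1$ vectors and $k\le n^{p/2}/\mathrm{polylog}\,n$. We allow independent Gaussian noise as large as a typical entry. Our algorithm reads $\widetilde O(nk+k^2)$ entries, chosen in advance. It returns every component with entrywise error $1/\mathrm{polylog}\,n$, hence exactly in the $\pm1$ case, up to sign if $p$ is even. It takes $\widetilde O(nk^{\omega-1}+k^\omega)$ arithmetic operations for even $p$, where $\omega$ is the matrix multiplication exponent. For odd $p$ the second term is multiplied by $(1+k/n^{(p-1)/2})^{3-\omega}$. The time is sublinear for $k\le n^{1.2}$ when $p=3$, and for $k\le n^{1.68}$ when $p=4$. For $p=3$ and $k$ near $n^{3/2}$ it is $O(n^{3.88})$, against the published $O(n^{6.05})$.

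## 1 Introduction

The CP decomposition writes a tensor as a sum of rank-1 terms, and it is the computational core of the method of moments for latent variable models [2]. Unlike a matrix, a tensor can determine its components even when there are more of them than dimensions. This *overcomplete* regime is a main reason to use tensors, and it is where the algorithms are slowest.

Song, Woodruff and Zhang [21] asked whether a decomposition algorithm has to read its input. They replaced the sketches of Wang et al. [23] by importance sampling, and obtained time $O(n^{p-\alpha})$ for several classes of order-$p$ tensors. Their components are orthonormal and their rank is at most $n^\gamma$, where $\alpha,\gamma>0$ are small constants.

The standard benchmark for the overcomplete regime is a sum of $k$ random rank-1 terms of equal weight. For $p=3$, sum-of-squares algorithms reach $k=n^{3/2}/\mathrm{polylog}\,n$ [7, 16]. Spectral algorithms take time $\widetilde O(kn^{1+\omega})$ up to rank about $n^{4/3}$ [10], and $O(n^{6.05})$ up to rank about $n^{3/2}$ [6]. There is evidence that $n^{p/2}$ is the limit of polynomial time at order $p$ [24], and recent work passes this limit in subexponential time for $p=3,4$ [11]. All of these running times exceed the input size. We ask whether the goal of [21] can be met in this regime.

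### 1.1 Our Contributions

We give one algorithm for random components of equal weight, for every fixed order and every $k\le n^{p/2}/\mathrm{polylog}\,n$ (Theorem 8). It reads $\widetilde O(nk+k^2)$ entries, a polynomially small fraction of the tensor whenever $k\le n^{p/2-\Omega(1)}$. For $k\ge n$ its running time is as follows, up to logarithmic factors.

| Order | Earlier time | Our time | Our time is sublinear for |
|---|---|---|---|
| $p=3$ | $kn^{1+\omega}$ if $k\ll n^{4/3}$ [10]; $n^{6.05}$ [6] | $k^3n^{\omega-3}$ | $k\ll n^{2-\omega/3}$ |
| $p=4$ | $k^2n^3$ [9] | $k^\omega$ | $k\ll n^{4/\omega}$ |

The numbers in the abstract use $\omega<2.372$ [1]. With the recently announced bound $9/4$ [19], the last column becomes $n^{5/4-o(1)}$ and $n^{16/9-o(1)}$. To our knowledge, no earlier algorithm runs even in linear time for $p=3$ and $k=n^{1.01}$.

**Computing with Unknown Components:** Take $p=3$, and let $A,B$ be the unknown factor matrix restricted to two disjoint sets of coordinates. We treat a known matrix $ACB^\top$ as an encoding of the unknown $k\times k$ matrix $C$. A slice of $\mathbf T$ encodes a diagonal matrix. Multiplying an encoding by the $h$-th slice multiplies $C_{\ell\ell}$ by $a_\ell(h)$, but creates large off-diagonal errors. Averaging over about $(k/n)^2$ further slices shrinks these errors and nearly preserves the diagonal. Every step uses new coordinates, so second moments suffice for its analysis.

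**Finding All Components at Once:** We can now multiply the diagonal by polynomials in $a_\ell(h)$, and so hash the components by the signs of a few coordinates. Once a bucket holds somewhat fewer than $n$ components, they are nearly orthogonal, and its encodings act on ordinary vectors almost as projections. We finish the hashing on vectors, which is much cheaper. After $\log_2k+O(1)$ bits, most components are alone in their buckets.

**Scope:** Our assumptions are incomparable with those of [21], which allows arbitrary orthonormal components and small adversarial noise. The algorithm of [9] also covers non-random components. Our logarithmic factors are very large, and we make no empirical claims. The term $nk$ in the number of entries is necessary for exact recovery, up to a logarithm. For the term $k^2$ we give only low-degree evidence (Theorem 9).

**Previous Sampling Algorithms:** Haselby et al. [8] recover undercomplete tensors from few entries. Kivva and Potechin [12] complete random overcomplete third-order tensors from $\widetilde O(kn^{3/2})$ entries by sum-of-squares. Algebraic methods reach rank $(2-\epsilon)n$ at order three [13], and rank about $n^{\lfloor(p-1)/2\rfloor}$ at order $p$ [5]. The count $k^2$ is already suggested by running [6] on a subtensor of side $\widetilde O(k^{2/3})$, but the resulting time bound is not sublinear for any $k\ge n$.

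Several of our ingredients have precedents. For $p=3$, our averaging is a subsampled and decoupled form of a fourth-order tensor network used in [7, 6]. Splitting by hash bits follows sparse Fourier algorithms [15]. Bounding a spectral norm before rounding appears in [20], and local power iteration for overcomplete tensors in [3]. The stability of the Chebyshev recurrence is classical; see [17].

**Notation** The order $p$ is fixed and $n$ is large. We write $f\lesssim g$ for $f=O(g)$, and $\widetilde O$ hides powers of $L=\lceil\log_2n\rceil$. Time counts entry reads, real arithmetic operations, square roots and random samples. We let $\omega\in(2,3]$ be any constant for which $N\times N$ matrices can be multiplied in time $O(N^\omega)$. The entrywise product is $\circ$. The diagonal and off-diagonal parts of $C$ are $\operatorname{Diag}C$ and $\operatorname{Off}C$, and $|||C|||=(\mathbb E\|C\|_F^2)^{1/2}$.

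## 2 Main Results

After fixing the model, we analyze a single contraction on new coordinates. We then assemble contractions into polynomial filters, use the filters to isolate components, and refine the output. The main theorem and the lower bounds come last. Proofs are in Section 3.

**Model and parameters.** The input is $k$ together with entry access to

$$\mathbf T=\sum_{\ell=1}^K\lambda_\ell a_\ell^{\otimes p}+\mathbf E. \tag{1}$$

The $a_\ell$ are independent. Each is standard Gaussian or uniform in $\{\pm1\}^n$, and $a_1,\dots,a_k$ have the same law. We require $\lambda_1=\dots=\lambda_k=1$. The other terms form an optional tail of any finite length, with $|\lambda_\ell|\le1/2$ and $\sum_{\ell>k}\lambda_\ell^2\le k$. The noise $\mathbf E$ is symmetric and independent of the $a_\ell$. Its entries with $i_1<\dots<i_p$ are independent $\mathcal N(0,\nu^2)$ variables, where $\nu^2\le k$. We never read an entry with a repeated index.

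Our lemmas assume $\mathbf E=0$ but allow $\sum_{\ell\le K}\lambda_\ell^2\le3k$. Section 3.3 absorbs $\mathbf E$ into the tail.

Let $q=\lfloor(p-1)/2\rfloor$, and set

$$\alpha=L^{-2},\qquad M=2L^{25},\qquad \eta=L^{-104},\qquad m=\lceil L^{c_1}k^{1/(p-1)}\rceil,$$
$$d=\min\{\lfloor n/L^{c_2}\rfloor,\lceil L^{c_2}k^{1/q}\rceil\},\qquad D=d^q,\qquad \beta=1+k/D.$$

Let $R=\lceil\beta/\eta^2\rceil$ for even $p$ and $R=\lceil\beta^2/\eta^2\rceil$ for odd $p$. We choose the constants $c_1,c_2,c_0$ sufficiently large, in this order, and assume $k\le n^{p/2}/L^{c_0}$. Then

$$R\le d,\qquad pm\le d,\qquad D=\widetilde O(k),\qquad \beta=\widetilde O(1+k/n^q). \tag{2}$$

For the first inequality, if the second term defines $d$ then $\beta\le2$, and otherwise $k\le\eta^2d^{p/2}/10$. The second uses $k^{1/(p-1)}\le\min\{k^{1/q},n^{3/4}\}$.

**Second moment lemmas.** A *block* is a set $P$ of coordinates, and $A_P=|P|^{-1/2}(a_\ell(i))_{i\in P,\ell\le K}$. For a list $O$ of disjoint blocks, $F_O$ is the matrix whose $\ell$-th column is $\bigotimes_{P\in O}A_Pe_\ell$. Let $W_O=F_O^\top F_O$. A *group* is a list of $q$ disjoint blocks of size $d$.

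**Lemma 1.** *Let $O$ consist of $r\le p$ disjoint blocks of size $b$. Then $\mathbb EW_O=I$ and $\mathbb E(W_O)_{\ell\ell'}^2=b^{-r}$ for $\ell\ne\ell'$. For fixed $v$,*
$$\operatorname{Var}(W_Ov)_\ell\lesssim v_\ell^2/b+\|v\|_2^2/b^r.$$

On a product of $p$ disjoint blocks, let $\overline{\mathbf T}$ be the subarray of $\mathbf T$ divided by the square root of its number of entries. Each of its flattenings has the form $F_O\Lambda F_{O'}^\top$, where $\Lambda=\operatorname{diag}(\lambda)$.

A *view* of $C\in\mathbb R^{K\times K}$ is a matrix $X=F_JCF_{(J',G)}^\top$. Here $J,J'$ are groups, $G$ is a block of size $R$ or is absent, and all blocks are disjoint. The algorithm only handles views. It never sees $C$.

> **Algorithm 1** STEP$(X,O)$, where $O$ lists the blocks needed to complete $(J,G)$ to $p$ disjoint blocks
>
> 1. **return** $X'[j',o]=\sum_{j,r}X[j,(j',r)]\;\overline{\mathbf T}[j,r,o]$, omitting $r$ if $G$ is absent

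Expanding the sum gives $X'=F_{J'}C'F_O^\top$, where

$$C'^\top=\operatorname{diag}(\mu)\,\big(W_G\circ(W_JC)\big) \tag{3}$$

and $\mu=\lambda$. If $G$ is absent, $W_G$ means the all-ones matrix. Sometimes $O$ includes a block consisting of one *hash coordinate* $h$. We then divide $X'$ by $L$ and drop that block, so that (3) holds with $\mu_\ell=\lambda_\ell a_\ell(h)/L$.

**Lemma 2.** *Fix $\mu$ with $\|\mu\|_\infty\le1$ and $\|\mu\|_2^2\le3k$. Let $C$ be independent of the coordinates in $J$ and $G$. Put $R_G=R$ if $G$ is present and $R_G=1$ otherwise. Then*
$$|||\operatorname{Off}C'|||\lesssim\sqrt{\beta/R_G}\;|||C|||,$$
$$|||\operatorname{Diag}C'-\operatorname{diag}(\mu)\operatorname{Diag}C|||\lesssim\eta\,|||\operatorname{Diag}C|||+D^{-1/2}|||\operatorname{Off}C|||.$$

**Polynomial filters from few slices.** Let $t=\lceil\log_2(100k)\rceil$. Reserve disjoint sets $H_0,\dots,H_t$, each of $p-2q\in\{1,2\}$ hash coordinates, and put
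$$x_{j\ell}=\prod_{h\in H_j}\frac{a_\ell(h)}{L}.$$
Let $\mathcal X_j$ be the linear map on matrices that multiplies $C_{\ell\ell}$ by $x_{j\ell}$ for $\ell\le k$ and sets all other entries to zero.

Let $\mathcal H$ be the event that $\sum_\ell\lambda_\ell^2x_{0\ell}^2\le3k$ and that, for each hash coordinate $h$, the vector $(\lambda_\ell a_\ell(h)/L)_\ell$ satisfies the conditions on $\mu$ in Lemma 2. On $\mathcal H$, each $\mathcal X_j$ is a self-adjoint contraction for the Frobenius inner product.

We have $\Pr[\mathcal H]=1-o(1)$. For the sums of squares, apply Markov's inequality to each of the $O(L)$ conditions. For the maxima, sum the bound $\Pr[|\lambda_\ell a_\ell(h)|>L]\le2e^{-L^2/(2\lambda_\ell^2)}\le2\lambda_\ell^2e^{-L^2/2}$.

Call $C$ *stored* if it depends only on the coordinates used so far, and the algorithm can compute $F_ICF_{I'}^\top$ for any two disjoint unused groups $I,I'$. Linear combinations of stored matrices are stored. So is $C^0=\operatorname{diag}(\lambda_\ell x_{0\ell})$, since its views are rescaled pieces of the slice of $\mathbf T$ at $H_0$.

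> **Algorithm 2** MULTIPLY$(C,j)$, with $s=pL$
>
> 1. $X\leftarrow$ the view of $C$ on two unused groups
> 2. **for** $i=0,\dots,2s$, set $X\leftarrow$ STEP$(X,O_i)$, where $O_i$ is an unused group together with:
>    - for odd $p$: the coordinate of $H_j$ if $i=0$, and an unused block of size $R$ if $i$ is odd
>    - for even $p$: an unused block of size $R$ if $i<2s$, the first coordinate of $H_j$ if $i=0$, and the second if $i=2s$
> 3. **return**, in stored form, the matrix obtained from $C$ by these applications of (3)

The returned matrix does not depend on the groups in $O_{2s-1}$ and $O_{2s}$. To store it, we keep the value of $X$ before the last two steps. To view it on a pair of unused groups, we redo those two steps with that pair.

**Lemma 3.** *Condition on any values of the hash coordinates in $\mathcal H$. For stored $C$,*
$$|||\mathrm{MULTIPLY}(C,j)-\mathcal X_jC|||\lesssim L\eta\,|||C|||.$$

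For a polynomial $f=\sum_if_iT_i$ in the Chebyshev basis, define $\mathrm{FILTER}(C,j,f)=\sum_if_iY_i$, where
$$Y_0=C,\qquad Y_1=\mathrm{MULTIPLY}(C,j),\qquad Y_{i+1}=2\,\mathrm{MULTIPLY}(Y_i,j)-Y_{i-1}.$$

**Lemma 4.** *Under the same conditioning, if $\deg f\le2M$ and $|f|\le M$ on $[-1,1]$, then*
$$|||\mathrm{FILTER}(C,j,f)-f(\mathcal X_j)C|||\lesssim(\alpha/L)\,|||C|||.$$

We use two such polynomials:
$$\psi(x)=\frac{1-(1-x^2)^M}{x},\qquad \varphi(x)=\Pr\Big[\mathrm{Bin}\Big(M,\frac{1+x}2\Big)>\frac M2\Big].$$
On $[-1,1]$ we have $|\psi|\le M$, and both $x\psi(x)$ and $\varphi(x)$ lie in $[0,1]$. By $1-y\le e^{-y}$ and Hoeffding's inequality,

$$|x\psi(x)-1|\le1/n\quad\text{and}\quad|\varphi(x)-\mathbf 1_{x>0}|\le1/n\qquad\text{for }L^{-12}\le|x|\le1. \tag{4}$$

**Isolating the components.** The *hash* of $\ell\le k$ is the string $\tau(\ell)=(\operatorname{sign}x_{j\ell})_{j=1}^t$. These strings are independent and uniform. Let $b$ be the least nonnegative integer with $2^b\ge k/(\alpha^2D)$. Then $b<t$, $2^b=\widetilde O(\beta)$ and $2^{t-b}\le D$. The first $b$ bits of a hash name its *bucket*.

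A *probe* is a list of unit vectors $y_1,\dots,y_{p-1}$ on disjoint blocks $P=(P_1,\dots,P_{p-1})$ of size $m$. Its *coefficient vector* is $w=\Lambda F_P^\top(y_1\otimes\dots\otimes y_{p-1})$. At any other coordinate $i$ we can *evaluate* the probe from $m^{p-1}=\widetilde O(k)$ entries:

$$m^{-(p-1)/2}\,\mathbf T(y_1,\dots,y_{p-1},e_i)=\sum_\ell w_\ell a_\ell(i). \tag{5}$$

Thus a probe with $w\approx e_\ell$ reveals $a_\ell$. Whenever we would normalize a zero vector, we discard the probe.

> **Algorithm 3** ISOLATE. Calls that differ only in $\sigma$ run together on the same blocks.
>
> 1. $C_\emptyset\leftarrow$ FILTER$(C^0,0,\psi)$
> 2. **for** $j=1,\dots,b$ and $\sigma\in\{\pm\}^{j-1}$: $C_{\sigma+}\leftarrow$ FILTER$(C_\sigma,j,\varphi)$ and $C_{\sigma-}\leftarrow C_\sigma-C_{\sigma+}$
> 3. **for** $j=b+1,\dots,t$ and $\sigma\in\{\pm\}^b$: $C^+_{\sigma,j}\leftarrow$ FILTER$(C_\sigma,j,\varphi)$ and $C^-_{\sigma,j}\leftarrow C_\sigma-C^+_{\sigma,j}$
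> 4. Take unused groups $I_b,\dots,I_t$. Draw a standard Gaussian $z\in\mathbb R^D$, and set $u_\sigma\leftarrow z$ for all $\sigma\in\{\pm\}^b$
> 5. **for** $j=b+1,\dots,t$ and $\sigma\in\{\pm\}^b$:
>    - stack the two views $F_{I_j}C^\pm_{\sigma,j}F_{I_{j-1}}^\top$ into $X_{\sigma,j}\in\mathbb R^{2D\times D}$
>    - $Z_{\sigma,j}\leftarrow2X_{\sigma,j}(I+X_{\sigma,j}^\top X_{\sigma,j})^{-1}$
>    - $\binom{u_{\tau+}}{u_{\tau-}}\leftarrow Z_{\sigma,j}u_\tau$ for all $\tau\in\{\pm\}^{j-1}$ extending $\sigma$
> 6. Draw uniformly random disjoint $m$-sets $P_1,\dots,P_{p-1}$ from the first block of $I_t$, and uniform indices $i_2,\dots,i_q$ from its other blocks
> 7. **return**, for each $\tau\in\{\pm\}^t$, the probe formed by normalizing the vectors $u_\tau[P_r,i_2,\dots,i_q]$, $r=1,\dots,p-1$

Call $\ell\le k$ *regular* if $|a_\ell(h)|\ge L^{-5}$ for every hash coordinate $h$ and its bucket contains at most $D$ components. Let $\Pi_\sigma$ be the diagonal projection onto the regular $\ell$ whose hash begins with $\sigma$. Let $\Pi^\pm_{\sigma,j}$ further require the $j$-th bit to be $\pm$.

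**Lemma 5.** *Conditioned on $\mathcal H$, for every $j>b$,*
$$\sum_{\sigma\in\{\pm\}^b}\sum_\pm|||C^\pm_{\sigma,j}-\Pi^\pm_{\sigma,j}|||^2\lesssim\alpha^2k.$$

**Lemma 6.** *For each $\ell\le k$, with probability at least $1/2$, ISOLATE returns a probe whose coefficient vector is within $O(L^{-1/2})$ of $e_\ell$ or of $-e_\ell$.*

**Refining the probes.** A *power step* evaluates a probe on $p-1$ unused blocks $P'_r$ of size $m$, which gives the vectors $A_{P'_r}w$. Normalizing them yields a new probe. Let $\delta=L^{p-c_1/2}$.

**Lemma 7.** *Let $w\ne0$ be independent of the new blocks, and put $v=w/\|w\|_2$. With probability $1-O(n^{-2p})$, we have $\|A_{P'_r}w\|_2=(1\pm O(\delta))\|w\|_2$ for all $r$, and the new coefficient vector satisfies $\|w'-\Lambda v^{\circ(p-1)}\|_2\lesssim\delta$.*

> **Algorithm 4** The full decomposition
>
> 1. Fix disjoint sets $U_1,U_2$ of $\lfloor n/4\rfloor$ coordinates each
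> 2. **for** $U\in\{U_1,U_2\}$, taking all blocks from $U$:
>    - run ISOLATE $pL$ times on disjoint coordinates and collect the probes
>    - apply $L$ power steps to all probes, sharing the blocks among them
>    - discard the probes for which $\|A_{P'_1}w\|_2<0.99$ in the second power step
>    - evaluate the remaining probes at every coordinate outside $U$
> 3. Group the resulting vectors, and align their signs, by their correlations on $L^2$ coordinates outside $U_1\cup U_2$
> 4. **return** for each class one vector obtained from $U_1$, with its missing coordinates filled in by one obtained from $U_2$

**Theorem 8** (Main). *For all $p\ge3$ and $c\ge1$ there is a constant $c_0$ with the following property. Let $\mathbf T$ follow model (1) with $1\le k\le n^{p/2}/L^{c_0}$. With probability $1-O(1/n)$ over $\mathbf T$ and its own randomness, Algorithm 4 returns $k$ vectors which, after reordering, and after sign changes if $p$ is even, satisfy*
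$$\|\widehat a_\ell-a_\ell\|_\infty\le L^{-c}\qquad\text{for all }\ell\le k.$$
*For $\pm1$ components, rounding gives exact recovery. The algorithm reads $\widetilde O(nk+k^2)$ entries, at positions independent of $\mathbf T$. Its running time is*
$$\widetilde O\big(nk^{\omega-1}+k^\omega\big)\ \text{ for even }p,\qquad \widetilde O\Big(nk^{\omega-1}+k^\omega\big(1+k/n^{(p-1)/2}\big)^{3-\omega}\Big)\ \text{ for odd }p.$$

We next consider whether fewer entries could suffice. Let $S$ be a family of $p$-subsets of $[n]$. *Tensor PCA on $S$* asks to distinguish $(\sqrt k\,g_e)_{e\in S}$ from $(\prod_{i\in e}v_i+\sqrt k\,g_e)_{e\in S}$, where $v$ is uniform in $\{\pm1\}^n$ and the $g_e$ are independent standard Gaussians. Let $\mathcal L^{\le\Delta}$ be the projection of the likelihood ratio onto polynomials of degree at most $\Delta$, in $L^2$ of the first law.

**Theorem 9** (Number of entries). *Let $k$ be as in Theorem 8, with $\pm1$ components and no tail.*

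*(a) Exact recovery with probability $1/2$ requires $\Omega(nk/\log n)$ entries, even adaptively and without noise.*

*(b) Suppose a polynomial time algorithm recovers the components exactly with probability $1-o(1)$ when $\nu^2=k$, from a fixed set of $N\le k^2$ entries with distinct indices. Then tensor PCA can be solved in polynomial time, with error probability $o(1)$, on some $S$ of size at most $N+O(k\log n)$. On the other hand, $\|\mathcal L^{\le\Delta}\|^2=1+o(1)$ for every $S$ of size $o(k^2/\Delta^p)$.*

**Remark 10.** *Under the low-degree heuristic [14], part (b) indicates that about $k^2$ entries are needed in polynomial time. This is not a proof of hardness, and it does not address adaptive algorithms or entries with repeated indices.*

## 3 Proofs

We use three known facts.

* **Hypercontractivity** [18]. Let $f$ be a polynomial of degree at most $e$ in independent standard Gaussian or uniform $\pm1$ variables. Then $(\mathbb E\|f\|_2^r)^{1/r}\le(r-1)^{e/2}(\mathbb E\|f\|_2^2)^{1/2}$ for $r\ge2$. The vector-valued case follows from the scalar case by Minkowski's inequality.
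* **Positive matrix sums** [22]. Independent positive semidefinite $N\times N$ matrices satisfy $\mathbb E\|\sum_iY_i\|\lesssim\|\sum_i\mathbb EY_i\|+\log(2N)\,\mathbb E\max_i\|Y_i\|$.
* **Prokhorov's theorem** (see [4]). Consider i.i.d. random vectors with mean zero and identity covariance. If some partial sum has a density, then the normalized sums converge to the standard Gaussian in total variation.

### 3.1 Contractions and Filters

**Proof of Lemma 1.** We have $(W_O)_{\ell\ell'}=\prod_{P\in O}\langle A_Pe_\ell,A_Pe_{\ell'}\rangle$, with independent factors. For $\ell'\ne\ell$, each factor has mean $0$ and second moment $1/b$. For $\ell'=\ell$, each has mean $1$ and variance at most $2/b$. Given $a_\ell$, the entries $(W_O)_{\ell\ell'}$ with $\ell'\ne\ell$ are independent and centered. Hence the entries of row $\ell$ are uncorrelated, and their variances add. ∎

**Proof of Lemma 2.** Condition on $C$. The matrices $W_J$ and $W_G$ are independent. For $\ell\ne\ell'$, Lemma 1 and (3) give
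$$\mathbb E(C'_{\ell'\ell})^2\lesssim\frac{\mu_\ell^2}{R_G}\Big(C_{\ell\ell'}^2+\frac{\|Ce_{\ell'}\|_2^2}{D}\Big).$$
The right side sums to at most $(1+3k/D)\|C\|_F^2/R_G$. On the diagonal, $\mathbb EC'_{\ell\ell}=\mu_\ell C_{\ell\ell}$ and
$$\operatorname{Var}C'_{\ell\ell}\lesssim(1/d+1/R)\,C_{\ell\ell}^2+\|Ce_\ell\|_2^2/D.$$
Sum over $\ell$ and use $D\ge d\ge R\ge\eta^{-2}$. ∎

**Proof of Lemma 3.** Normalize $|||C|||=1$. Let $g_i$ and $o_i$ be the $|||\cdot|||$ norms of the diagonal and off-diagonal parts after step $i$. The matrix entering a step is independent of the blocks summed over in that step, so Lemma 2 always applies.

Put $\kappa=\sqrt\beta$ for even $p$ and $\kappa=\beta$ for odd $p$. By (2), $\kappa/\sqrt D\le\kappa/\sqrt R\le\eta$. We show by induction that $g_i\le2$ and $o_i\lesssim\kappa$, with $o_i\lesssim\sqrt\beta$ for even $i$.

While these bounds hold, each step multiplies the diagonal by its vector $\mu$ and adds an error $O(\eta)$. Hence $g_i\le1+O(L\eta)\le2$.

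For the off-diagonal part, $o_0\lesssim\sqrt\beta$. Let $i$ be even. If $p$ is even, the next two steps both have $G$ present, so
$$o_{i+1}\lesssim\eta(2+o_i),\qquad o_{i+2}\lesssim\eta(2+o_{i+1}).$$
If $p$ is odd, only the second has $G$ present, so
$$o_{i+1}\lesssim\sqrt\beta\,(2+o_i),\qquad o_{i+2}\lesssim(\eta/\sqrt\beta)(2+o_{i+1}).$$
In both cases $o_{i+1}\lesssim\kappa$ and $o_{i+2}\le O(\eta)+o_i/2$. This closes the induction and gives $o_{2s}\lesssim\eta+2^{-s}\sqrt\beta\lesssim\eta$.

Up to a total error $O(L\eta)$, the final diagonal is that of $C$ multiplied by all the vectors $\mu$. Their product at $\ell$ is $x_{j\ell}$ for $\ell\le k$. For $\ell>k$ its absolute value is at most $2^{-(2s-1)}\le\eta$. ∎

**Proof of Lemma 4.** Let $E_i=\mathrm{MULTIPLY}(Y_i,j)-\mathcal X_jY_i$. Solving the recurrence gives, for $i\ge1$,
$$Y_i-T_i(\mathcal X_j)C=U_{i-1}(\mathcal X_j)E_0+2\sum_{r=1}^{i-1}U_{i-1-r}(\mathcal X_j)E_r.$$
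Here $U_r$ is the Chebyshev polynomial of the second kind, and $|U_r|\le r+1$ on $[-1,1]$. By Lemma 3, the right side has norm $O(M^2L\eta)\max_{r<i}|||Y_r|||$. Induction gives $|||Y_i|||\le2|||C|||$ for $i\le2M$. Since $|f_i|\le2M$, the total error is $O(M^4L\eta)|||C|||=O(L^{-3})|||C|||$. ∎

### 3.2 Isolation and Refinement

A given component has a hash coordinate smaller than $L^{-5}$ in absolute value with probability $O(L^{-4})$. Its bucket has expected size at most $1+\alpha^2D$. Let $S_\sigma$ be the set of regular components in bucket $\sigma$. Using Markov's inequality for the bucket size,

$$\mathbb E\,\#\{\ell\le k\text{ not regular}\}\lesssim\alpha^2k,\qquad \mathbb E\sum_\sigma|S_\sigma|^2\lesssim\alpha^2Dk. \tag{6}$$

Both bounds survive conditioning on $\mathcal H$.

**Proof of Lemma 5.** Let $\epsilon_j^2=\sum_{\sigma\in\{\pm\}^j}|||C_\sigma-\Pi_\sigma|||^2$ for $j\le b$. Since $\psi(0)=0$, the matrix $\psi(\mathcal X_0)C^0$ is diagonal, with entries $x_{0\ell}\psi(x_{0\ell})$ for $\ell\le k$ and zero afterwards. Regular components have $|x_{j\ell}|\ge L^{-12}$ for every $j$. Thus Lemma 4, (4) and (6) give $\epsilon_0\lesssim\alpha\sqrt k$.

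Put $\varphi_+=\varphi$ and $\varphi_-=1-\varphi$. For $\sigma$ of length $j-1$,
$$C_{\sigma\pm}-\Pi_{\sigma\pm}=\big[C_{\sigma\pm}-\varphi_\pm(\mathcal X_j)C_\sigma\big]+\varphi_\pm(\mathcal X_j)(C_\sigma-\Pi_\sigma)+\big[\varphi_\pm(\mathcal X_j)\Pi_\sigma-\Pi_{\sigma\pm}\big].$$
Take the root of the sum of squared norms over $\sigma$ and both signs. The first term contributes $O(\alpha/L)(\sqrt k+\epsilon_{j-1})$, by Lemma 4. The second contributes at most $\epsilon_{j-1}$, because $\varphi_+^2+\varphi_-^2\le1$ on $[-1,1]$. The third contributes at most $\sqrt{2k}/n$, by (4).

There are $O(L)$ levels, so $\epsilon_b\lesssim\alpha\sqrt k$. The same decomposition, applied once more to line 3 of ISOLATE, proves the lemma. ∎

**Proof of Lemma 6.** Expectations in the first three parts are conditioned on $\mathcal H$.

*Ideal operators.* Let $F_{\sigma,j}$ consist of the columns of $F_{I_j}$ in $S_\sigma$. Since $|S_\sigma|\le D$, it has a polar factor $Q_{\sigma,j}$ with orthonormal columns. The inequality $|y-1|\le|y^2-1|$ for $y\ge0$ gives
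$$\|F_{\sigma,j}-Q_{\sigma,j}\|_F\le\|F_{\sigma,j}^\top F_{\sigma,j}-I\|_F.$$
By Lemma 1 and (6),

$$\sum_\sigma|||F_{\sigma,j}-Q_{\sigma,j}|||^2\lesssim\mathbb E\sum_\sigma\Big(\frac{|S_\sigma|^2}D+\frac{|S_\sigma|}d\Big)\lesssim\alpha^2k. \tag{7}$$

Restrict the projections $\Pi$ to $S_\sigma$, and let $\overline X_{\sigma,j}$ stack the two matrices $Q_{\sigma,j}\Pi^\pm_{\sigma,j}Q_{\sigma,j-1}^\top$. Then $\overline X_{\sigma,j}^\top\overline X_{\sigma,j}=Q_{\sigma,j-1}Q_{\sigma,j-1}^\top$, so its singular values are $0$ or $1$. Each half of $X_{\sigma,j}-\overline X_{\sigma,j}$ equals
$$F_{I_j}(C^\pm_{\sigma,j}-\Pi^\pm_{\sigma,j})F_{I_{j-1}}^\top+(F_{\sigma,j}-Q_{\sigma,j})\Pi^\pm_{\sigma,j}F_{\sigma,j-1}^\top+Q_{\sigma,j}\Pi^\pm_{\sigma,j}(F_{\sigma,j-1}-Q_{\sigma,j-1})^\top.$$
Because $\mathbb EF_I^\top F_I$ is the identity, multiplication by an independent $F_I$ preserves $|||\cdot|||$. Lemma 5 and (7) therefore give $\sum_\sigma|||X_{\sigma,j}-\overline X_{\sigma,j}|||^2\lesssim\alpha^2k$.

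*Bounding the operator norm.* The map $X\mapsto2X(I+X^\top X)^{-1}$ sends a singular value $y$ to $2y/(1+y^2)$. Hence $\|Z_{\sigma,j}\|\le1$, and $\overline X_{\sigma,j}$ is a fixed point. On the symmetric dilation $B=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, the map is $(B+\mathrm iI)^{-1}+(B-\mathrm iI)^{-1}$. By the resolvent identity it is $2$-Lipschitz in Frobenius norm. Thus

$$\sum_\sigma|||Z_{\sigma,j}-\overline X_{\sigma,j}|||^2\lesssim\alpha^2k. \tag{8}$$

*The vectors.* Define $\bar u_\tau$ as in line 5, with $\overline X$ in place of $Z$. For $\tau$ of length $j>b$ extending $\sigma$, we have $\bar u_\tau=Q_{\sigma,j}\Pi_\tau Q_{\sigma,b}^\top z$. At every level $j\ge b$, the sum of $\mathbb E_z\bar u_\tau\bar u_\tau^\top$ over one bucket is at most the identity. Now write
$$Z_{\sigma,j}u_\tau-\overline X_{\sigma,j}\bar u_\tau=Z_{\sigma,j}(u_\tau-\bar u_\tau)+(Z_{\sigma,j}-\overline X_{\sigma,j})\bar u_\tau.$$
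By $\|Z_{\sigma,j}\|\le1$ and (8), the quantity $(\sum_\tau\mathbb E\|u_\tau-\bar u_\tau\|_2^2)^{1/2}$ grows by $O(\alpha\sqrt k)$ per level.

Call $\ell$ *isolated* if it is regular and no other component has its hash. For such $\ell$, in bucket $\sigma$, we have $\bar u_{\tau(\ell)}=\zeta_\ell Q_{\sigma,t}e_\ell$. Here $\zeta_\ell=\langle Q_{\sigma,b}e_\ell,z\rangle$ is standard Gaussian given the components. Using (7) again,

$$\mathbb E\sum_{\ell\text{ isolated}}\|u_{\tau(\ell)}-\zeta_\ell F_{I_t}e_\ell\|_2^2\lesssim L^2\alpha^2k=k/L^2. \tag{9}$$

*The probes.* Draw $\ell$ uniformly from $[k]$. With probability at least $0.99-o(1)$, the event $\mathcal H$ holds and $\ell$ is isolated. The random map $u\mapsto\sqrt{D/m}\;u[P_r,i_2,\dots,i_q]$ preserves squared norms in expectation. It sends $\zeta_\ell F_{I_t}e_\ell$ to $\gamma A_{P_r}e_\ell$, where $\gamma=\zeta_\ell a_\ell(i_2)\cdots a_\ell(i_q)$.

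With suitable constants, each of the following adds at most $0.01$ to the failure probability.

1. We have $|\gamma|\gtrsim1$.
2. The $p-1$ images of $u_{\tau(\ell)}$ are within $O(1/L)$ of the vectors $\gamma A_{P_r}e_\ell$. This follows from (9).
3. We have $\|A_{P_r}e_\ell\|_2=1\pm O(1/L)$ for all $r$, and $\|\Lambda W_Pe_\ell-e_\ell\|_2\lesssim1/L$. This follows from Lemma 1, since $1/m+k/m^{p-1}\lesssim L^{-2}$.
4. We have $\|F_P\Lambda\|^2\lesssim L$.

For the last item, let $f_i=F_Pe_i$ and apply the bound on positive matrix sums to $\sum_i\lambda_i^2f_if_i^\top$. Its mean has norm at most $3k/m^{p-1}\le3$. The moments of a chi-squared variable give $\mathbb E\|f_i\|_2^{2L}\le(1+2L/m)^{pL}$. Hence
$$\mathbb E\max_i\lambda_i^2\|f_i\|_2^2\le\Big(\sum_i\lambda_i^{2L}\,\mathbb E\|f_i\|_2^{2L}\Big)^{1/L}\lesssim(3k)^{1/L}\lesssim1,$$
and Markov's inequality applies.

On these events, the tensor product of the probe's vectors is within $O(1/L)$ of $\pm F_Pe_\ell$. Its coefficient vector is therefore within $O(L^{-1/2})$ of $\pm e_\ell$. This proves the claim for a random $\ell$. Permuting $a_1,\dots,a_k$ changes neither their joint law nor $\mathbf T$, so the probability is the same for each fixed $\ell$. ∎

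**Proof of Lemma 7.** By definition,
$$w'_\ell=\lambda_\ell\prod_{r}(W_{P'_r}v)_\ell\Big/\prod_r\|A_{P'_r}v\|_2.$$
By Lemma 1, the factors $(W_{P'_r}v)_\ell$ have mean $v_\ell$ and variance $O(1/m)$, and they are independent across $r$. So the vector of numerators has mean $\Lambda v^{\circ(p-1)}$ and total variance at most
$$\sum_\ell\lambda_\ell^2\Big[\big(v_\ell^2+O(1/m)\big)^{p-1}-v_\ell^{2(p-1)}\Big]\lesssim\frac1m+\frac k{m^{p-1}}\lesssim L^{-c_1}.$$
Also, $\|A_{P'_r}v\|_2^2$ has mean $1$ and variance $O(1/m)$. All these quantities are polynomials of degree at most $2(p-1)$. Hypercontractivity with moment $2pL$, followed by Markov's inequality, bounds their deviations by $O(\delta)$ with the stated probability. ∎

### 3.3 The Main Theorem and the Lower Bounds

**Proof of Theorem 8.** We first take $\mathbf E=0$ and $\sum_\ell\lambda_\ell^2\le3k$.

*Coordinates.* One run of ISOLATE makes $O(LM)$ batched calls to MULTIPLY, each using $O(L)$ blocks. All runs and power steps together use $O(L^3M)$ blocks of size at most $d\le n/L^{c_2}$. For large $c_2$ these fit in $U$.

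*Correctness.* The runs use disjoint coordinates and are therefore independent. By Lemma 6, except with probability $k2^{-pL}\le1/n$, every $\ell\le k$ has a probe with coefficient vector $\pm e_\ell+o(1)$. There are $\widetilde O(k)$ probes, so we may also assume that Lemma 7 holds in every power step. The probes just described then pass the norm test.

Conversely, consider any probe that passes, and let $v$ be its initial normalized coefficient vector. Then
$$0.98\le\|\Lambda v^{\circ(p-1)}\|_2\le\max_\ell|\lambda_\ell v_\ell|.$$
Thus $|v_\ell|\ge0.98$ for some $\ell\le k$. The ratio $\rho=\|v-v_\ell e_\ell\|_2/|v_\ell|$ starts below $0.21$. By Lemma 7, a power step replaces it by at most $\rho^2+O(\delta)$. The final coefficient vector is therefore within $O(\delta)$ of $\pm e_\ell$. For odd $p$ the sign is positive, since $p-1$ is even.

This vector is independent of the coordinates outside $U$. By (5) and a subgaussian tail bound, all evaluations are within $O(\delta\sqrt L)$ of $\pm a_\ell(i)$, with probability $1-O(1/n)$. For large $c_1$ this error is at most $L^{-c}$.

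On the $L^2$ coordinates of line 3, the average of $a_\ell(i)a_{\ell'}(i)$ is $\mathbf 1_{\ell=\ell'}+o(1)$ for all $\ell,\ell'\le k$, with probability $1-O(1/n)$. Thresholding absolute correlations at $1/2$ thus groups the vectors by component and determines their relative signs.

*Entries and time.* Every stored matrix is a linear combination of $C^0$ and $O(LM)$ outputs of MULTIPLY. So all filters and views take $\widetilde O(1)$ batched calls to STEP, each acting on $\widetilde O(\beta)$ views with the same subarray of $\mathbf T$. Recall that $\beta D=D+k=\widetilde O(k)$.

For even $p$, the subarray has at most $(DR)^2=\widetilde O(k^2)$ entries. A batch is one matrix product with dimensions at most $\widetilde O(\beta D)$, $DR$ and $DR$, and costs $\widetilde O(k^\omega)$.

For odd $p$, the subarray has at most $D^2R=\widetilde O(k^2)$ entries. A batch consists of $\widetilde O(\beta R)$ products of $D\times D$ matrices, and costs $\widetilde O(\beta^3D^\omega)=\widetilde O(k^\omega\beta^{3-\omega})$.

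In line 5 of ISOLATE, each bucket holds at most $D$ vectors. The products and positive definite inversions there cost $\widetilde O(\beta D^\omega)=\widetilde O(k^\omega)$.

Evaluating a collection of probes on common blocks multiplies an $\widetilde O(k)\times m^{p-1}$ matrix by a subarray of size at most $m^{p-1}\times n$. This reads $\widetilde O(nk)$ entries, costs $\widetilde O(nk^{\omega-1}+k^\omega)$, and happens $O(L)$ times. Grouping costs $\widetilde O(k^2)$. With (2), the stated bounds follow. No choice of blocks depends on $\mathbf T$.

*Gaussian noise.* Fix $n$, and replace $\mathbf E$ by $\mathbf E_N=\nu N^{-1/2}\sum_{j\le N}g_j^{\otimes p}$, with independent standard Gaussian vectors $g_j$. For large $N$ this is part of an admissible tail, and none of our bounds depends on $K$.

Restricted to increasing index tuples, $g^{\otimes p}$ has mean zero and identity covariance. A sum of $\binom np$ copies has a density. Indeed, it is a polynomial map of the $g_j$, and its differential is onto when the $g_j$ are the indicator vectors of the $p$-subsets. The differential is hence onto almost everywhere.

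By Prokhorov's theorem, $\mathbf E_N\to\mathbf E$ in total variation on the entries with distinct indices. The algorithm reads only such entries, so its failure bound passes to the limit. ∎

**Proof of Theorem 9.** (a) Fix the algorithm's randomness. An entry takes at most $k+1$ values, so $N$ queries lead to at most $(k+1)^N$ outputs. Each output is correct, up to order and signs, with probability at most $k!\,2^{k-nk}$. Thus $(k+1)^Nk!\,2^{k-nk}\ge1/2$, which gives the claim.

(b) Given tensor PCA data, add $k-1$ independent random components and run the algorithm. In the planted case its list contains $v$, up to a sign that is irrelevant for even $p$. Correlate the $p$-th tensor power of each listed sign vector with $N'=O(k\log n)$ further entries of the original data. Accept if some correlation exceeds $N'/2$. Each correlation has standard deviation $\sqrt{kN'}$. Its mean is $0$ in the null case and $N'$ for the planted vector. A union bound shows that the test succeeds when the constant in $N'$ is large.

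For the last assertion, let $f(x)=k^{-1}\sum_{e\in S}\prod_{i\in e}x_i$ with $x$ uniform in $\{\pm1\}^n$. For a signal $\theta$ in standard Gaussian noise, $\|\mathcal L^{\le\Delta}\|^2=\sum_{j\le\Delta}\mathbb E\langle\theta,\theta'\rangle^j/j!$, where $\theta'$ is an independent copy [14]. Here $\langle\theta,\theta'\rangle$ has the law of $f$. We have $\mathbb Ef=0$ and $\mathbb Ef^2=|S|/k^2$, so hypercontractivity gives
$$\|\mathcal L^{\le\Delta}\|^2\le1+\sum_{j=2}^{\Delta}\big(\Delta^p|S|/k^2\big)^{j/2}=1+o(1).\qquad∎$$
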